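\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm,bbm}

\newcommand{\cs}{{\mathcal S}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\rr}{{\mathbb R}}
\newcommand{\bS}{\mathbf S}
\newcommand{\fP}{\mathfrak P}
\newcommand{\eps}{\varepsilon}
\newcommand{\eins}{{\mathbbm{1}}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact Exponents on Invariant Subspaces of the Symmetric Group -\\Lower Bounds for Quantum Types and the Limits of Robustification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
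N\"otzel's quantum method of types measures a Young frame together with a frequency. It rests on two upper bounds, one for the joint outcome on an i.i.d.\ state and one for the frame on an arbitrarily varying source. We replace both by upper and lower bounds that, for fixed dimension $d$, agree up to a polynomial in the block length. They hold for every state and every outcome. The exponent is a min-max expression. Exchanging the two optimizations gives a simpler formula, which is the exponent of optimized robustification.\\
We prove that the simpler formula is exact for all states if and only if $d\leq3$, and for all sources on a given alphabet if and only if the alphabet has at most three letters. For real matrices both thresholds are five. An integer computed from the phases of six matrix entries gives a sufficient condition for failure. It shows that the rate function of the types is non-convex for all but an exponentially small (in $d$) fraction of states, in the Hilbert--Schmidt measure.
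\end{abstract}

\section{Introduction}
The classical method of types \cite{csiszar-koerner} is built on a two-sided estimate: under $r^{\otimes n}$, the words with letter frequencies $f$ have probability $2^{-nD(\bar f\|r)}$ up to a polynomial factor, where $\bar f=f/n$. The upper bound yields coding theorems and the lower bound yields their converses.

N\"otzel \cite{noetzel} proposed quantum types that are pairs $(f,\lambda)$. Here $f$ is a frequency with respect to an orthonormal basis of $\cc^d$ and $\lambda$ is a Young frame. The corresponding projections $P_{f,\lambda}=P_fP_\lambda$ form a measurement on $(\cc^d)^{\otimes n}$. For a state $\rho$ with spectrum $r_\rho$ and diagonal $\tilde r_\rho$, his proof of the quantum Sanov theorem uses the bound
\begin{align}\label{eq:old1}
\tr\{P_{f,\lambda}\rho^{\otimes n}\}\leq(2n)^{d^2}\,2^{-n\max\{D(\bar f\|\tilde r_\rho),\,D(\bar\lambda\|r_\rho)\}}.
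\end{align}
For an arbitrarily varying source $\{\rho_s\}_{s\in\bS}$ and a word $s^n$ with average state $\bar\rho$, his Lemma 2 gives
\begin{align}\label{eq:old2}
\tr\{P_\lambda\,\rho_{s_1}\otimes\ldots\otimes\rho_{s_n}\}\leq(2n)^{|\bS|+d^2}\,2^{-nD(\bar\lambda\|r_{\bar\rho})}.
\end{align}
We determine how far the exponents in these two estimates can be improved.

One improvement is immediate. Inequality (\ref{eq:old2}) is proved by robustification \cite{ahlswede}: a word of type $np$ is compared with letters drawn independently from $p$. One may draw them from any other distribution $w$ instead, at the cost $D(p\|w)$. With $q=\bar\lambda$ and $\rho_w=\sum_sw_s\rho_s$, the best exponent obtained in this way is
\begin{align}\label{eq:rob}
\sup_w\big[D(q\|r_{\rho_w})-D(p\|w)\big].
\end{align}
The corresponding improvement of (\ref{eq:old1}) is the Chernoff exponent
\begin{align}\label{eq:chernoff}
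J_\rho(p,q)=\sup_{Y=\diag(y)>0}\Big[\sum_ip_i\log y_i+D\big(q\,\|\,r_{Y^{1/2}\rho Y^{1/2}}\big)\Big].
\end{align}
For classical types, exponential tilting gives the true exponent. Here this depends on the dimension. In short form, our result is the following.

\begin{theorem}\label{thm:short}
First, for every state $\rho$ on $\cc^d$, every $n$ and every pair $(f,\lambda)$,
\begin{align*}
(n+d)^{-d(d+3)/2}\,2^{-nI_\rho(\bar f,\bar\lambda)}\leq\tr\{P_{f,\lambda}\rho^{\otimes n}\}\leq(n+1)^{d(d-1)/2}\,2^{-nI_\rho(\bar f,\bar\lambda)},
\end{align*}
where $I_\rho$ is the single-letter function defined in Section \ref{sec:def}. A two-sided estimate of the same kind holds for the left-hand side of (\ref{eq:old2}), with prefactors that do not depend on $\bS$.\\
Second, $I_\rho=J_\rho$ holds for all states on $\cc^d$ if and only if $d\leq3$. It holds for all states that are real in the chosen basis if and only if $d\leq5$.\\
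Third, (\ref{eq:rob}) is the true exponent for all sources with alphabet $\bS$, in all dimensions, if and only if $|\bS|\leq3$. For sources of real matrices the condition is $|\bS|\leq5$.
\end{theorem}

We now turn to earlier work. Joint measurement of a Young frame and the eigenvalues of a reference state appears in Hayashi's approach to Stein's Lemma \cite{hayashi-rep}. The exponent of the frame alone on i.i.d.\ states is given by the spectral estimation theorem \cite{keyl-werner}. Keyl \cite{keyl} computed the exponent of highest weight vectors, which covers the outcomes with $f=\lambda$. The closest predecessor of our work is N\"otzel's sequel \cite{noetzel2}, which describes the exponents of all outcomes for $d=2$. Hayashi \cite{hayashi-sanov} used the same types in arbitrary dimension and found the exponents of particular families of outcomes; see also \cite{hayashi-fang}. Grootveld \cite{grootveld} recently proved two-sided polynomial estimates for a different measurement, a discretization of Keyl's.

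For a periodic word, one can regard a period as a single system. A large deviation principle for the frame then follows from the results on moment maps by Botero, Christandl and Vrana \cite{bcv} and by Franks and Walter \cite{franks-walter}. This route gives an asymptotic statement for a fixed period. Our lower bound holds for each frame and each word at finite $n$.

For frames with one row, the probabilities we study are normalized permanents of positive semidefinite matrices. Their relation to the maximum of a product of linear forms, and the gap between this maximum and its convex relaxation, are known \cite{agos,yuan-parrilo,meiburg}. To our knowledge, the estimates for all frames, the thresholds in Theorem \ref{thm:short} for all frames, and the phase criterion in Theorem \ref{thm:phases} are new.

The proofs combine three ideas. Following Keyl, we write $P_\lambda$ as an average of rotated highest weight projections. The weight of a product state on each of them is a mixed discriminant, so Gurvits' van der Waerden inequality \cite{gurvits1,gurvits2} bounds it from below. This gives a min-max exponent. Next, we show that the two optimizations can be exchanged exactly when certain joint numerical ranges are convex. These live on the degenerate eigenspaces of the tilted states. Finally, a winding number forces such a degeneracy, in the way known for energy levels \cite{stone,simon}.
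\\\\
\emph{Outline.} Section \ref{sec:notation} fixes notation. Section \ref{sec:def} defines the exponents and states the results that we import. Our theorems are stated in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. The examples in Section \ref{sec:examples} complete the proof of Theorem \ref{thm:short}.

\section{Notation}\label{sec:notation}
Logarithms are to base two, $0\log0=0$, $0^0=1$ and $[d]=\{1,\ldots,d\}$. An orthonormal basis $e_1,\ldots,e_d$ of $\cc^d$ is fixed throughout. The set of states is $\cs(\cc^d)$. For $X\geq0$, the vector $r_X$ lists the eigenvalues in decreasing order and $\tilde r_X$ lists the diagonal entries. The upper left $k\times k$ block of $X$ is $X_{[k]}$.

We write $\fP(\bS)$ for the distributions on a finite set $\bS$, and $\fP^\downarrow$ for the decreasingly ordered distributions on $[d]$. The symbol $\prec$ denotes majorization. $H$ is the entropy and $D$ the classical or quantum relative entropy. The second argument of $D$ need not be normalized.

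The set of words $s^n\in\bS^n$ of type $N$ is $T_N$, and $\bar N=N/n$. For a type $f$ on $[d]$, $P_f$ projects onto the span $V_f$ of the vectors $e_{i_1}\otimes\ldots\otimes e_{i_n}$ with $i^n\in T_f$. The Young frames with $n$ boxes and at most $d$ rows form the set $\mathbb Y_{d,n}$. For such a frame, $\bar\lambda=\lambda/n$, $F_\lambda$ is the irreducible representation of $S_n$, $m_\lambda$ is its multiplicity in $(\cc^d)^{\otimes n}$, and $P_\lambda$ is the isotypical projection.

\section{Definitions and preliminary results}\label{sec:def}
For $q_1\geq\ldots\geq q_d\geq q_{d+1}:=0$ and $X\geq0$, put
\begin{align}
\Delta_q(X):=\prod_{k=1}^d(\det X_{[k]})^{q_k-q_{k+1}}.
\end{align}
This function is continuous, monotone in $X$, and homogeneous of degree $\sum_kq_k$. By Cauchy interlacing, its maximum on the unitary orbit of $X$ is $\prod_jr_X(j)^{q_j}$.

A \emph{family} is a finite collection $\cA=\{A_s\}_{s\in\bS}$ of positive semidefinite $d\times d$ matrices, not all zero. We write $A_{s^n}=A_{s_1}\otimes\ldots\otimes A_{s_n}$, and $A_y=\sum_sy_sA_s$ for $y\in(0,\infty)^\bS$. For $p\in\fP(\bS)$, $q\in\fP^\downarrow$ and unitary $U$, let
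\begin{align}
\Phi(U,y):=\sum_sp_s\log y_s-H(q)-\log\Delta_q(U^*A_yU).
\end{align}
Our two exponents are
\begin{align}
I(p,q)&:=\min_UI_U(p,q),\qquad\text{where}\quad I_U(p,q):=\sup_y\Phi(U,y),\label{eq:I}\\
J(p,q)&:=\sup_y\min_U\Phi(U,y)=\sup_y\Big[\sum_sp_s\log y_s+D(q\|r_{A_y})\Big].\label{eq:J}
\end{align}
The function $I_U(p,q)$ is lower semicontinuous in $(U,p,q)$. Hence the minimum in (\ref{eq:I}) exists and $I$ is lower semicontinuous. Letters with $p_s=0$ can be deleted without changing $I_U$, $I$ or $J$, as one sees by letting $y_s\to0$.

If the $A_s$ are states, then (\ref{eq:rob}) equals $J(p,q)+H(p)$. With a single state $\rho$ we associate the family
\begin{align}\label{eq:family}
A_i:=\rho^{1/2}|e_i\rangle\langle e_i|\rho^{1/2}\qquad(i\in[d]),
\end{align}
and we call its exponents $I_\rho$ and $J_\rho$. Since $A_y=\rho^{1/2}Y\rho^{1/2}$ has the same spectrum as $Y^{1/2}\rho Y^{1/2}$, this agrees with (\ref{eq:chernoff}).

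We call $y\in(0,\infty)^\bS$ a \emph{conical point} of $\cA$ if $A_y$ has a positive eigenvalue with a two-dimensional eigenspace $E$, and the compressions of the $A_s$ to $E$ span all Hermitian operators on $E$. This requires at least four letters.

The following facts are standard \cite{csiszar-koerner,keyl}; the representation theoretic ones are collected in \cite[Lemmas 2--4]{grootveld}:
\begin{gather}
(n+1)^{-d}\,2^{nH(\bar f)}\leq|T_f|\leq2^{nH(\bar f)},\label{eq:types}\\
m_\lambda\leq(n+1)^{d(d-1)/2},\qquad\dim F_\lambda\geq(n+d)^{-d(d+1)/2}\,2^{nH(\bar\lambda)}.\label{eq:dims}
\end{gather}
Let $Q_\lambda:=P_{\lambda,\lambda}$ be the projection onto the highest weight vectors of weight $\lambda$. Then, with $dU$ the Haar measure,
\begin{align}\label{eq:hw}
P_\lambda=m_\lambda\int U^{\otimes n}Q_\lambda U^{*\otimes n}\,dU,\qquad\tr\{Q_\lambda X^{\otimes n}\}=\dim F_\lambda\cdot\Delta_\lambda(X).
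\end{align}
We also need two deeper results.

\begin{lemma}[Gurvits \cite{gurvits1,gurvits2}]\label{lem:gurvits}
Let $C_1,\ldots,C_n$ be positive semidefinite $n\times n$ matrices and $h(x)=\det(\sum_ix_iC_i)$. The coefficient of $x_1\cdots x_n$ in $h$ is at least
\begin{align*}
\frac{n!}{n^n}\,\inf_{x>0}\frac{h(x)}{x_1\cdots x_n}.
\end{align*}
\end{lemma}

\begin{lemma}[Au-Yeung and Tsing \cite{auyeung-tsing}]\label{lem:ayt}
Let $G_1,G_2,G_3$ be Hermitian matrices of size at least three. As $\tau$ runs through the Hermitian matrices with a given spectrum, the points $(\tr\{\tau G_s\})_{s=1}^3$ form a convex set.
\end{lemma}

For conjugate functions and subdifferentials we refer to \cite{rockafellar}.

\section{Main Results}\label{sec:main}
We begin with the two-sided estimates. We use the convention $2^{-\infty}=0$.

\begin{theorem}\label{thm:bounds}
For every family $\cA$, every word $s^n$ of type $N$ and every $\lambda\in\mathbb Y_{d,n}$, put $\mathcal E:=I(\bar N,\bar\lambda)+H(\bar N)$. Then
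\begin{align}\label{eq:new2}
(n+d)^{-d(d+1)/2}\,2^{-n\mathcal E}\leq\tr\{P_\lambda A_{s^n}\}\leq(n+1)^{d(d-1)/2}\,2^{-n\mathcal E}.
\end{align}
For every $\rho\in\cs(\cc^d)$ and every pair $(f,\lambda)$,
\begin{align}\label{eq:new1}
(n+d)^{-d(d+3)/2}\,2^{-nI_\rho(\bar f,\bar\lambda)}\leq\tr\{P_{f,\lambda}\rho^{\otimes n}\}\leq(n+1)^{d(d-1)/2}\,2^{-nI_\rho(\bar f,\bar\lambda)}.
\end{align}
\end{theorem}

Since the prefactors do not involve $\bS$, inequality (\ref{eq:new2}) covers every product state. The next theorem describes the exponent.

\begin{theorem}\label{thm:formula}
For every family, $I$ is finite exactly on a polytope $\cD\subset\fP(\bS)\times\fP^\downarrow$, and it is continuous on $\cD$. For each $q$, and all $p$ outside a finite union of proper affine subspaces of $\{p:\sum_sp_s=1\}$,
\begin{align}\label{eq:formula}
I(p,q)=\min_{\tau,y}\Big[D(\tau\|A_y)+\sum_sp_s\log y_s\Big].
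\end{align}
The minimum runs over $y>0$ and states $\tau$ such that
\begin{align}\label{eq:feasible}
r_\tau=q,\quad\supp\tau\subset\supp A_y,\quad[\tau,A_y]=0,\quad p_s=y_s\,\tr\{\tau A_y^{-1}A_s\}\ \ \forall s.
\end{align}
Here the inverse is taken on the support, and $\min\emptyset=\infty$.\\
For a nonsingular state $\rho$ we have $\cD=\{(p,q):p\prec q\}$ and, with the same restriction on $p$,
\begin{align}\label{eq:formula-rho}
I_\rho(p,q)=\min_{\tau,Y}\Big[D(\tau\|Y^{1/2}\rho Y^{1/2})+\tr\{\tau\log Y\}\Big].
\end{align}
Here $Y>0$ is diagonal, and $\tau$ is a state with spectrum $q$ and diagonal $p$ that commutes with $Y^{1/2}\rho Y^{1/2}$.
\end{theorem}

\begin{remark}
Theorem 3 of \cite{noetzel} relates nonzero projections $P_{f,\lambda}$ to states with spectrum $\bar\lambda$ and diagonal $\bar f$. Formula (\ref{eq:formula-rho}) shows which of these states determines the probability of the outcome.
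\end{remark}

These theorems have the usual consequences of a method of types. Part (b) below extends the Sanov theorem of \cite{noetzel} to bases that do not diagonalize $\sigma$. Part (c) exhibits $I$ as an exponent that is optimal among all tests. In both, $\nu\in(0,1)$ is fixed, and $\beta_n$ is the least worst-case type two error of an allowed test that accepts every null state with probability at least $1-\nu$.

\begin{corollary}\label{cor}
(a) For every state $\rho$ and every relatively open $O\subset\fP([d])\times\fP^\downarrow$,
\begin{align*}
\lim_{n\to\infty}-\frac1n\log\sum_{(\bar f,\bar\lambda)\in O}\tr\{P_{f,\lambda}\rho^{\otimes n}\}=\inf_OI_\rho.
\end{align*}
(b) Let $\sigma$ be nonsingular and $\emptyset\neq\mathfrak S\subset\cs(\cc^d)$. Test $\{\rho^{\otimes n}\}_{\rho\in\mathfrak S}$ against $\sigma^{\otimes n}$, allowing only tests $\sum c_{f,\lambda}P_{f,\lambda}$ with $0\leq c_{f,\lambda}\leq1$. Then
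\begin{align*}
\lim_{n\to\infty}-\frac1n\log\beta_n=\inf_{\rho\in\mathfrak S}I_\sigma(\tilde r_\rho,r_\rho).
\end{align*}
For the arbitrarily varying null hypothesis generated by a finite set $\mathfrak S$, the same holds with the infimum taken over $\conv(\mathfrak S)$.\\
(c) Let $\cA$ consist of nonsingular states, and let $N_n$ be types with $\bar N_n\to p$. Test $\{\rho^{\otimes n}:r_\rho=q\}$ against all states $U^{\otimes n}A_{s^n}U^{*\otimes n}$ with $U$ unitary and $s^n\in T_{N_n}$, allowing every test. Then $-\frac1n\log\beta_n\to I(p,q)+H(p)$.
\end{corollary}

We now compare the true exponent with the one given by tilting.

\begin{theorem}\label{thm:threshold}
Let $\cA$ be a family.\\
(a) $J\leq I$, and $I=J$ holds everywhere if and only if $I$ is convex.\\
(b) $I=J$ holds if $|\bS|\leq3$, or if the $A_s$ commute, or if the $A_s$ are real and $|\bS|\leq5$.\\
(c) If $\cA$ or one of its subfamilies has a conical point, then $I\neq J$.\\
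(d) If $|\bS|\leq4$ or $d=2$, and $\cA$ has no conical point, then $I=J$.
\end{theorem}

\begin{remark}
For a qubit source, (c) and (d) say that optimized robustification is exact for all $(p,q)$ if and only if the center of the Bloch ball is not an interior point of the convex hull of the Bloch vectors.
\end{remark}

Our last result finds conical points directly from the entries of $\rho$. Let $d\geq4$, and suppose that none of the products $\rho_{ij}\rho_{jk}\rho_{ki}$ with distinct $i,j,k\in[4]$ is real. Put
\begin{align}
\theta_{ijk}:=\Arg(\rho_{ij}\rho_{jk}\rho_{ki})\in(-\pi,\pi),\qquad\Theta(\rho):=\theta_{234}-\theta_{134}+\theta_{124}-\theta_{123}.
\end{align}
The phases of the individual entries cancel modulo $2\pi$, so $\Theta(\rho)/2\pi\in\{-1,0,1\}$. Any four indices may be used in place of $1,2,3,4$.

\begin{theorem}\label{thm:phases}
If $\Theta(\rho)\neq0$, then $I_\rho$ is not convex and $I_\rho\neq J_\rho$. For $d\geq4$, every neighbourhood of a nonsingular diagonal state contains a nonempty open set of such states. If $\rho$ is drawn from the Hilbert--Schmidt measure on $\cs(\cc^d)$, then as $d\to\infty$,
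\begin{align}
\mathbb P(I_\rho\text{ is convex})\leq\big(2/3+o(1)\big)^{\lfloor d/4\rfloor}.
\end{align}
\end{theorem}

\section{Proofs}\label{sec:proofs}
\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Write $p=\bar N$ and $q=\bar\lambda$. We may assume that every letter occurs in $s^n$. Define
\begin{align*}
a(U):=\tr\{U^{\otimes n}Q_\lambda U^{*\otimes n}A_{s^n}\}.
\end{align*}
From $U^{\otimes n}Q_\lambda U^{*\otimes n}\leq P_\lambda$ and (\ref{eq:hw}) we get
\begin{align*}
\max_Ua(U)\leq\tr\{P_\lambda A_{s^n}\}\leq m_\lambda\max_Ua(U).
\end{align*}
In view of (\ref{eq:dims}), inequality (\ref{eq:new2}) follows once we show, for every $U$, that
\begin{align}\label{eq:claim}
\frac{\dim F_\lambda}{2^{nH(q)}}\,2^{-n(I_U(p,q)+H(p))}\leq a(U)\leq2^{-n(I_U(p,q)+H(p))}.
\end{align}
We use two identities. With $y^N:=\prod_sy_s^{N(s)}$, the definition of $I_U$ reads
\begin{align}\label{eq:cap}
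2^{-nI_U(p,q)}=2^{nH(q)}\inf_{y>0}\frac{\Delta_\lambda(U^*A_yU)}{y^N}.
\end{align}
Next, insert $X=\sum_ix_iB_i$ into (\ref{eq:hw}) and extract the coefficient of $x_1\cdots x_n$. Since $Q_\lambda$ commutes with permutations,
\begin{align}\label{eq:polar}
n!\,\tr\{Q_\lambda\,B_1\otimes\ldots\otimes B_n\}=\dim F_\lambda\cdot[x_1\cdots x_n]\,\Delta_\lambda\Big(\sum_ix_iB_i\Big).
\end{align}

\emph{The lower bound.} Take $B_i=U^*A_{s_i}U$. Let $C_i$ be the block diagonal matrix that contains $\lambda_k-\lambda_{k+1}$ copies of $(B_i)_{[k]}$ for each $k$. It is positive semidefinite of size $n$, and $\det(\sum_ix_iC_i)=\Delta_\lambda(\sum_ix_iB_i)$. Lemma \ref{lem:gurvits} and (\ref{eq:polar}) give
\begin{align*}
a(U)\geq\frac{\dim F_\lambda}{n^n}\inf_{x>0}\frac{\Delta_\lambda(\sum_ix_iB_i)}{x_1\cdots x_n}.
\end{align*}
Given $x$, put $y_s=\sum_{i:s_i=s}x_i$. Then $\sum_ix_iB_i=U^*A_yU$, and the inequality of arithmetic and geometric means gives
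\begin{align*}
x_1\cdots x_n\leq\prod_s\big(y_s/N(s)\big)^{N(s)}=n^{-n}\,2^{nH(p)}\,y^N.
\end{align*}
Together with (\ref{eq:cap}), this proves the first inequality in (\ref{eq:claim}).

\emph{The upper bound.} We show that all $B_1,\ldots,B_n\geq0$ with mean $\bar B$ satisfy
\begin{align}\label{eq:amgm}
\tr\{Q_\lambda\,B_1\otimes\ldots\otimes B_n\}\leq2^{nH(q)}\Delta_\lambda(\bar B).
\end{align}
By continuity we may assume $\bar B>0$. Write $\bar B=LL^*$ with $L$ lower triangular. Then $(LXL^*)_{[k]}=L_{[k]}X_{[k]}L_{[k]}^*$, so $\Delta_\lambda(LXL^*)=\Delta_\lambda(\bar B)\Delta_\lambda(X)$. By (\ref{eq:polar}), replacing each $B_i$ by $L^{-1}B_i(L^*)^{-1}$ divides both sides of (\ref{eq:amgm}) by $\Delta_\lambda(\bar B)$. It therefore suffices to treat $\bar B=\eins$.

The range of $Q_\lambda$ lies in $V_f$ with $f=\lambda$, where $\diag(q)^{\otimes n}$ acts as the scalar $2^{-nH(q)}$. Hence $Q_\lambda\leq2^{nH(q)}\diag(q)^{\otimes n}$. The numbers $\tr\{\diag(q)B_i\}$ have mean one, so their product is at most one. This proves (\ref{eq:amgm}).

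Now take $B_i=(y_{s_i}/p_{s_i})\,U^*A_{s_i}U$, which has mean $U^*A_yU$. We obtain
\begin{align*}
2^{nH(p)}\,y^N\,a(U)\leq2^{nH(q)}\Delta_\lambda(U^*A_yU).
\end{align*}
By (\ref{eq:cap}), this is the second inequality in (\ref{eq:claim}).

\emph{From frames to types.} The projection $P_\lambda$ commutes with $(\rho^{1/2})^{\otimes n}$ and with permutations. For the family (\ref{eq:family}) and any $s^n\in T_f$ it follows that
\begin{align*}
\tr\{P_{f,\lambda}\rho^{\otimes n}\}=\tr\{P_\lambda(\rho^{1/2})^{\otimes n}P_f(\rho^{1/2})^{\otimes n}\}=|T_f|\,\tr\{P_\lambda A_{s^n}\}.
\end{align*}
Thus (\ref{eq:new1}) follows from (\ref{eq:new2}) and (\ref{eq:types}).
\end{proof}

In the remaining proofs we put $a_k:=q_k-q_{k+1}$, $y_s=2^{\eta_s}$ and
\begin{align}
\psi_U(\eta):=\log\Delta_q(U^*A_yU).
\end{align}
Then $I_U(p,q)=\psi_U^*(p)-H(q)$, where the star denotes the convex conjugate. By the Cauchy--Binet formula,
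\begin{align}\label{eq:cb}
\det(U^*A_yU)_{[k]}=\sum_{|m|=k}c_{k,m}(U)\,y^m,\qquad c_{k,m}(U)\geq0.
\end{align}
So $\psi_U$ is either smooth and convex or identically $-\infty$. It depends on $U$ only through the spans of the first $k$ columns, for those $k$ with $a_k>0$. If the columns $u_j$ of $U$ are eigenvectors of $A_y$, with eigenvalues $x_j$ that are positive whenever $q_j>0$, then
\begin{align}\label{eq:grad}
\psi_U(\eta)=\sum_{j:q_j>0}q_j\log x_j,\qquad\frac{\partial\psi_U}{\partial\eta_s}(\eta)=\sum_{j:q_j>0}q_j\,\frac{y_s\langle u_j,A_su_j\rangle}{x_j}.
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
\emph{Domain and continuity.} Let $\cM_k(U):=\{m:c_{k,m}(U)>0\}$. The value $I_U(p,q)$ is finite exactly when $p$ lies in the polytope
\begin{align*}
\Pi_U(q):=\sum_{k:a_k>0}a_k\conv(\cM_k(U)).
\end{align*}
Indeed, if this polytope is empty then $\psi_U\equiv-\infty$. Otherwise $\psi_U$ differs from its support function by a bounded amount.

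Let $\cM_k:=\bigcup_U\cM_k(U)$, and call $U$ generic if $\cM_k(U)=\cM_k$ for all $k$. The $c_{k,m}$ are real analytic on the connected unitary group, so generic unitaries are dense. Given $U$ and $\eps>0$, a generic $U'$ close to $U$ satisfies $c_{k,m}(U')\geq2^{-\eps}c_{k,m}(U)$ for all $k,m$. Since $\sum_ka_k\leq1$, this gives $I_{U'}\leq I_U+\eps$. Hence $I$ is the infimum of $I_U$ over generic $U$.

Let $\mathbf u_k$ be the uniform distribution on $[k]$. Each $q$ has the unique decomposition $q=\sum_kka_k\mathbf u_k$. Therefore all generic $I_U$ are finite on the same polytope
\begin{align}\label{eq:D}
\cD=\conv\{(m/k,\mathbf u_k):k\in[d],\ m\in\cM_k\}
\end{align}
and infinite elsewhere. They are convex in $(p,q)$, and a finite convex function on a polytope is upper semicontinuous there \cite[Theorem 10.2]{rockafellar}. So $I$ is upper semicontinuous on $\cD$. It is also lower semicontinuous, hence continuous.

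For the family of a nonsingular $\rho$, the set $\cM_k$ consists of the indicator vectors of all $k$-element subsets of $[d]$. For generic $U$, the polytope $\Pi_U(q)$ is then the convex hull of the permutations of $q$, as one sees by comparing support functions. So $\cD=\{p\prec q\}$.

\emph{The inequality $\leq$ in (\ref{eq:formula}).} Let $(\tau,y)$ satisfy (\ref{eq:feasible}). Choose a common eigenbasis $U$ with $\tau=U\diag(q)U^*$. By (\ref{eq:grad}), $\nabla\psi_U(\eta)=p$. The supremum defining $I_U(p,q)$ is thus attained at $y$, and it equals $D(\tau\|A_y)+\sum_sp_s\log y_s$.

\emph{The inequality $\geq$.} For fixed $q$ there are finitely many polytopes $\Pi_U(q)$. We exclude all $p$ on their boundaries, taken in the hyperplane $\sum_sp_s=1$. Assume $I(p,q)<\infty$ and let $U$ attain the minimum in (\ref{eq:I}). Then $p$ is an interior point of $\Pi_U(q)$, so $p\cdot\eta-\psi_U(\eta)$ attains its maximum at some $\eta$ with $\sum_s\eta_s=0$.

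The Hessian of $\psi_U$ is a positive combination of covariance matrices of distributions with supports $\cM_k(U)$, for $a_k>0$. As $\Pi_U(q)$ has full dimension, it is positive definite on $\{\sum_s\eta_s=0\}$. By the implicit function theorem, the maximizer depends smoothly on the unitary near $U$. Minimality of $U$ now implies that $U$ is a critical point of $U'\mapsto\psi_{U'}(\eta)$.

Put $X:=U^*A_yU$ and $Z:=\sum_{k:a_k>0}a_k\,(X_{[k]}^{-1}\oplus0)$. Criticality means that $\tr\{Z[X,K]\}=0$ for all skew-Hermitian $K$. Hence $[Z,X]=0$, and $ZX$ is Hermitian. On the other hand,
\begin{align*}
(X_{[k]}^{-1}\oplus0)\,X=\begin{pmatrix}\eins_k&\ast\\0&0\end{pmatrix},
\end{align*}
so $ZX$ is upper triangular with diagonal $q$. It follows that $ZX=\diag(q)$. Consequently $\tau:=U\diag(q)U^*$ commutes with $A_y$ and is supported in $\supp A_y$. Rotating the columns of $U$ within the eigenspaces of $\tau$ does not change $\psi_U$, so we may assume that $U$ diagonalizes $A_y$. By (\ref{eq:grad}), the pair $(\tau,y)$ satisfies (\ref{eq:feasible}) and has the value $I(p,q)$.

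\emph{The formula for $I_\rho$.} Let $Y^{1/2}\rho^{1/2}=VA_y^{1/2}$ be the polar decomposition. Then
\begin{align*}
VA_yV^*=Y^{1/2}\rho Y^{1/2},\qquad y_iA_y^{-1/2}A_iA_y^{-1/2}=V^*|e_i\rangle\langle e_i|V.
\end{align*}
Replacing $\tau$ by $V\tau V^*$ turns (\ref{eq:formula}) into (\ref{eq:formula-rho}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) There are polynomially many pairs $(f,\lambda)$. By (\ref{eq:new1}) and continuity, it suffices to show that every point of $\cD$ is a limit of points $(\bar f_n,\bar\lambda_n)\in\cD$, one for each $n$. Write the point as a convex combination in (\ref{eq:D}), with weights $\omega_{k,m}$. Add up $\lfloor n\omega_{k,m}/k\rfloor$ copies of $(m,k\mathbf u_k)$ for all $(k,m)$. A bounded number of boxes is missing. Supply them by copies of $(m,\mathbf u_1)$ for one fixed $m\in\cM_1$.

(b) Accept when $(\bar f,\bar\lambda)$ is within $\eps$ of some $(\tilde r_\rho,r_\rho)$ with $\rho\in\mathfrak S$. By (\ref{eq:old1}), the type one error is exponentially small, uniformly in $\rho$. The upper bound in (\ref{eq:new1}) and uniform continuity of $I_\sigma$ on $\cD$ give the claimed exponent as $\eps\to0$.

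Conversely, fix $\rho\in\mathfrak S$ and $\eps>0$. By (\ref{eq:old1}), for large $n$ every allowed test that meets the type one constraint has $c_{f,\lambda}\geq(1-\nu)/2$ for some $P_{f,\lambda}\neq0$ with $(\bar f,\bar\lambda)$ within $\eps$ of $(\tilde r_\rho,r_\rho)$. This pair lies in $\cD$, because $\sigma$ is nonsingular. The lower bound in (\ref{eq:new1}) gives the converse.

In the arbitrarily varying case, a test that accepts all words also accepts their mixtures $\rho_w^{\otimes n}$, which gives the converse. For the direct part use the above test for $\conv(\mathfrak S)$. It is permutation invariant, so its type one error on a word is at most $(n+1)^{|\mathfrak S|}$ times its error on $\bar\rho^{\otimes n}$, as in \cite{noetzel}.

(c) Both hypotheses are invariant under permutations and under all $U^{\otimes n}$. By averaging, we may restrict to tests $\sum_\lambda c_\lambda P_\lambda$. For nonsingular letters, $\cM_k$ contains $k$ times every unit vector, so $\cD=\fP(\bS)\times\fP^\downarrow$. Now repeat the argument for (b), with (\ref{eq:new2}) in place of (\ref{eq:new1}).
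\end{proof}

We prepare the proof of Theorem \ref{thm:threshold}. If $q$ has more nonzero entries than the rank of $\sum_sA_s$, then $I(\cdot,q)=J(\cdot,q)=\infty$. We exclude such $q$ from now on.

Let $E$ be an eigenspace of $A_y$ with eigenvalue $x>0$. The compressions $G_s^E$ of $y_sA_s/x$ to $E$ sum to $\eins_E$. Let $q^E$ list the $q_j$ for which $r_{A_y}(j)=x$, and define
\begin{align}\label{eq:W}
W_E:=\big\{(\tr\{\tau G^E_s\})_{s\in\bS}:\tau=\tau^*\text{ acts on }E\text{ and has spectrum }q^E\big\}.
\end{align}
Let $W(y,q)$ be the Minkowski sum of the $W_E$ over all these eigenspaces.

\begin{lemma}\label{lem:criterion}
The supremum in (\ref{eq:J}) is attained at $y$ if and only if $p\in\conv W(y,q)$. In that case, $I(p,q)=J(p,q)$ if and only if $p\in W(y,q)$. Moreover, $I(\cdot,q)=J(\cdot,q)$ if and only if $W(y,q)$ is convex for every $y>0$.
\end{lemma}

\begin{proof}
The function $\psi:=\max_U\psi_U$ is finite and convex, and $J(p,q)=\psi^*(p)-H(q)$. Call $U$ active at $\eta$ if $\psi_U(\eta)=\psi(\eta)$. By interlacing, this happens exactly when, for every $k$ with $a_k>0$, the block $(U^*A_yU)_{[k]}$ has the $k$ largest eigenvalues of $A_y$. By the equality case of Ky Fan's maximum principle, the first $k$ columns of $U$ then span an invariant subspace. So every active $\psi_U$ comes from an eigenbasis of $A_y$ in decreasing order. By (\ref{eq:grad}), the gradients of the active $\psi_U$ form the set $W(y,q)$.

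Each finite $\psi_U$ is $1$-Lipschitz in the maximum norm. Near $\eta$, the maximum may therefore be restricted to the compact set of $U$ with $\psi_U(\eta)\geq\psi(\eta)-1$. Danskin's theorem \cite{danskin}, which says that the subdifferential of such a maximum is the convex hull of the active gradients, gives $\partial\psi(\eta)=\conv W(y,q)$. This is the first claim.

Let $p\in\partial\psi(\eta)$. If $p=\nabla\psi_U(\eta)$ for an active $U$, then $\psi_U^*(p)=p\cdot\eta-\psi(\eta)=\psi^*(p)$. Conversely, if $\psi_U^*(p)=\psi^*(p)$, then
\begin{align*}
p\cdot\eta-\psi_U(\eta)\leq\psi_U^*(p)=p\cdot\eta-\psi(\eta)\leq p\cdot\eta-\psi_U(\eta).
\end{align*}
Equality holds throughout, so $U$ is active and $p=\nabla\psi_U(\eta)$. This is the second claim, and it implies the `only if' part of the third.

Suppose that all $W(y,q)$ are convex. On the relative interior of the domain of $\psi^*$, the supremum in (\ref{eq:J}) is attained \cite[Theorems 23.4 and 23.5]{rockafellar}, so $I=J$ there. Any other point of that domain is the end of a segment from the relative interior. Along it $J$ is continuous \cite[Corollary 7.5.1]{rockafellar}, while $I$ is lower semicontinuous. Hence $I\leq J$ at the endpoint as well. Outside the domain both functions are infinite.
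\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
\emph{Part (a).} The inequality $J\leq I$ is the max-min inequality. By (\ref{eq:J}), $J$ is a supremum of convex functions. The conjugate of $\min_U\psi_U^*$ is $\psi$. If $I$ is convex, then $\min_U\psi^*_U$ is convex and lower semicontinuous, so it equals its biconjugate $\psi^*$. This means $I=J$.

\emph{Part (c).} Since unused letters can be deleted, we may assume that $\cA$ itself has a conical point $y$. Let its two-dimensional eigenspace $E$ occupy the positions $j,j+1$, and take $q=\mathbf u_j$. On every other eigenspace, $q$ is constant and the set (\ref{eq:W}) is a point. On $E$, the operators $\tau$ form a two-sphere, and the linear map in (\ref{eq:W}) is injective. So $W(y,q)$ is the surface of a three-dimensional ellipsoid. It is not convex, and Lemma \ref{lem:criterion} applies.

\emph{Part (d).} We show that each $W_E$ is convex. This is trivial if $\dim E=1$. Let $\dim E=2$. The $G^E_s$ span a proper subspace of the Hermitian operators, and this subspace contains $\eins_E$. Hence the map in (\ref{eq:W}) annihilates a nonzero traceless operator. The sphere of operators $\tau$ then has the same image as the ball it bounds. If $\dim E\geq3$, then $|\bS|\leq4$. As $\sum_sG^E_s=\eins_E$, three coordinates determine the remaining one, and Lemma \ref{lem:ayt} applies.

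\emph{Part (b).} Three letters admit no conical point, so the first case follows from (d). If the $A_s$ commute, so do the $G^E_s$. Then $W_E$ is a linear image of the set of diagonals of the matrices with spectrum $q^E$, which is convex by Horn's theorem \cite{horn}.

For the real case we adapt the rank reduction argument of semidefinite programming \cite{pataki}. Choose a real basis of $E$, so that the $G^E_s$ are real. Let $\mathcal C$ be the compact convex set of real symmetric matrices on $E$ whose spectrum is majorized by $q^E$. Any point of $\conv W_E$ is the image of a mixture of matrices with spectrum $q^E$. It is also the image of the real part of that mixture, which lies in $\mathcal C$. Let $\tau$ be an extreme point of its preimage in $\mathcal C$.

Diagonalize $\tau$ in a real basis, with eigenvalues $z_1\geq z_2\geq\ldots$. Cut the index set into intervals after every $k$ with $\sum_{j\leq k}z_j=\sum_{j\leq k}q^E_j$. On each interval, $z$ is majorized by $q^E$, and all proper partial sums satisfy strict inequalities. Small traceless real symmetric perturbations of the corresponding block therefore keep $\tau$ in $\mathcal C$. For an interval of length at least three, these perturbations form a space of dimension at least five. The preimage imposes at most $|\bS|-1\leq4$ linear conditions on them, which contradicts extremality.

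So all intervals have length one or two. For length one, $z_j=q^E_j$. For length two, adding a suitable real multiple of $\left(\begin{smallmatrix}0&-\mathrm i\\\mathrm i&0\end{smallmatrix}\right)$ to $\diag(z_j,z_{j+1})$ produces the eigenvalues $q^E_j,q^E_{j+1}$. This changes no trace against a real symmetric matrix. Hence the given point lies in $W_E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:phases}]
Assume $\Theta(\rho)\neq0$. We show that the subfamily $\{A_1,\ldots,A_4\}$ of (\ref{eq:family}) has a conical point. The first claim then follows from Theorem \ref{thm:threshold}.

Let $C$ consist of the first four rows of $\rho^{1/2}$, so that $B:=CC^*=\rho_{[4]}$. Let $y$ range over the closed simplex $\fP([4])$, and let $\mu>0$ be the largest eigenvalue of $A_y=C^*YC$. For a corresponding eigenvector $z$, put $x:=Cz$. Then $x\neq0$ and $BYx=\mu x$. For $i\neq j$ define $w_{ij}:=\bar x_iB_{ij}x_j$. Multiplying the $i$-th equation by $\bar x_i$ gives
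\begin{align}\label{eq:current}
\sum_{j\neq i}y_jw_{ij}=(\mu-y_iB_{ii})|x_i|^2\geq0.
\end{align}

\emph{The boundary of the simplex.} Let $y$ be supported in $\{i,j,k\}$. We claim that $x_i\neq0$. Otherwise $B_{ij}y_jx_j+B_{ik}y_kx_k=0$, and both terms are nonzero because $Yx\neq0$. Then
\begin{align*}
y_kw_{jk}=-y_j|x_j|^2\,B_{ij}B_{jk}B_{ki}/|B_{ik}|^2
\end{align*}
is not real. Since $w_{ji}=0$, this contradicts (\ref{eq:current}) at the index $j$. The claim holds for every top eigenvector, so $\mu$ is simple on the boundary.

Next we claim that $w_{ij}\notin(-\infty,0]$ on this face. The product
\begin{align}\label{eq:product}
w_{ij}w_{jk}w_{ki}=|x_ix_jx_k|^2B_{ij}B_{jk}B_{ki}
\end{align}
is not real, so $w_{ij}\neq0$. Suppose that $w_{ij}$ is real. If $y_k>0$, then (\ref{eq:current}) at $i$ and at $j$ makes $w_{ik}$ and $w_{jk}$ real, contradicting (\ref{eq:product}). So $y_k=0$, and (\ref{eq:current}) at $i$ or at $j$ gives $w_{ij}>0$.

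\emph{A degeneracy in the interior.} Suppose that $\mu$ is simple on the whole simplex. As the simplex is contractible, we can choose $z$ continuously in $y$. The function $\Arg w_{ij}$ is then continuous on the two triangular faces containing the vertices $i$ and $j$. On the face $\{i,j,k\}$,
\begin{align}\label{eq:face}
\Arg w_{ij}+\Arg w_{jk}+\Arg w_{ki}=\theta_{ijk}.
\end{align}
Indeed, by (\ref{eq:product}) the difference is a continuous function with values in $2\pi\mathbb Z$. At the vertex $i$ we have $\mu x_j=B_{ji}x_i$ and $\mu x_k=B_{ki}x_i$, so the three terms are $0$, $\theta_{ijk}$ and $0$.

The union of the three faces containing $i$ is contractible, and $x_i\neq0$ there. So $x_i$ has a continuous argument $\varphi_i$ on it. On the two faces containing $i$ and $j$, the function $\Arg w_{ij}+\varphi_i-\varphi_j$ is a continuous argument of the fixed number $B_{ij}$. It is therefore a constant $b_{ij}=-b_{ji}$. By (\ref{eq:face}), $\theta_{ijk}=b_{ij}+b_{jk}+b_{ki}$ for all triples, which gives $\Theta(\rho)=0$. This contradiction shows that $\mu$ is degenerate at some $y>0$.

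\emph{The degeneracy is conical.} At this point put $M:=\mu Y^{-1}-B\geq0$. The map $z\mapsto\xi:=YCz$ is a bijection from the top eigenspace $E$ onto $\ker M$, and $\langle z,A_iz\rangle=|\xi_i|^2/y_i^2$. Thus $M$ has rank at most two. Write $M=R^*R$, where $R$ has columns $v_1,\ldots,v_4\in\cc^2$. For distinct $i,j,k$,
\begin{align}\label{eq:spinors}
\langle v_i,v_j\rangle\langle v_j,v_k\rangle\langle v_k,v_i\rangle=-B_{ij}B_{jk}B_{ki}
\end{align}
is not real. Hence the $v_i$ are pairwise linearly independent, and $\dim E=2$.

Suppose that the compressions of the four $A_i$ to $E$ are linearly dependent. Then there is a real diagonal $K\neq0$ whose Hermitian form vanishes on $\ker R$. For each $l$, this kernel contains a vector $\xi^{(l)}$ whose only zero entry is the $l$-th. The equation $\langle\xi^{(3)},K\xi^{(4)}\rangle=0$ shows that $K_{11}=0$ if and only if $K_{22}=0$. The same holds for every other pair, so $K$ is invertible.

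As its form vanishes on a plane, $K$ has two positive and two negative entries. Moreover $K(\ker R)=(\ker R)^\perp$, which gives $RK^{-1}R^*=0$. With $\pi_i:=|v_i\rangle\langle v_i|/|K_{ii}|$, this reads
\begin{align*}
\pi_1+\pi_3=\pi_2+\pi_4
\end{align*}
after relabelling, which changes at most the sign of $\Theta(\rho)$. The form $\mathrm{Im}\,\tr\{\pi_i\pi_j\pi_k\}$ is trilinear and alternating. Substituting $\pi_3=\pi_2+\pi_4-\pi_1$ shows that it takes the same value on the triples $123$, $124$, $134$ and $234$. By (\ref{eq:spinors}), the four angles in the definition of $\Theta(\rho)$ have the same sign. So $|\Theta(\rho)|<2\pi$, a contradiction. Hence $y$ is a conical point.

\emph{States near a diagonal state.} Let $\Omega$ be the real antisymmetric matrix with
\begin{align*}
\Omega_{12}=\Omega_{13}=\Omega_{14}=\Omega_{23}=\Omega_{34}=\Omega_{42}=1
\end{align*}
and zeros outside its upper left $4\times4$ block. For a nonsingular diagonal state $\sigma$ and small $\eps>0$, the matrix $\rho=\sigma+\mathrm i\eps\Omega$ is a state. It has $\theta_{234}=\theta_{124}=-\pi/2$ and $\theta_{134}=\theta_{123}=\pi/2$, so $\Theta(\rho)=-2\pi$. This value persists in a neighbourhood of $\rho$.

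\emph{Random states.} Under the Hilbert--Schmidt measure, $\rho$ is proportional to $\Gamma\Gamma^*$, where the $d\times d$ matrix $\Gamma$ has independent standard complex Gaussian entries. The values of $\Theta$ on $\lfloor d/4\rfloor$ disjoint quadruples of indices are defined almost surely, and they are independent and identically distributed.

By the central limit theorem, the entries $d^{-1/2}(\Gamma\Gamma^*)_{ij}$ with $i<j\leq4$ converge to independent standard complex Gaussians. So $\theta_{123},\theta_{124},\theta_{134}$ converge to independent uniform variables on $(-\pi,\pi)$. We have $\Theta=0$ exactly when $|\theta_{123}-\theta_{124}+\theta_{134}|<\pi$. In the limit this event has probability $2/3$, and the bound follows.
\end{proof}

\section{Examples}\label{sec:examples}
\emph{Four letters.} Let $\rho_1,\ldots,\rho_4$ be the pure qubit states whose Bloch vectors $v_s$ form a regular tetrahedron. Let $p$ be uniform and $q=(\frac{1+t}2,\frac{1-t}2)$ with $0<t\leq1$. At $y=p$ we have $A_y=\eins/2$ and
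\begin{align*}
W(y,q)=\big\{\big((1+t\,v_s\cdot v)/4\big)_s:v\in\rr^3,\ |v|=1\big\}.
\end{align*}
This is a sphere with center $p$. By Lemma \ref{lem:criterion}, optimized robustification gives exactly the exponent $1-H(q)$ of (\ref{eq:old2}), while the true exponent is strictly larger for every $t>0$.

For $t=1$ the gap can be computed. Here $I(p,q)+H(p)=-\frac14\log\max\prod_sb_s$, where $b_s=\langle u,\rho_su\rangle$ and $u$ runs through the unit vectors. The possible $b$ are those with $\sum_sb_s=2$ and $\sum_sb_s^2=4/3$. By the Lagrange condition, a maximizer has at most two distinct entries. The candidates with positive product are $(1,\frac13,\frac13,\frac13)$, with product $1/27$, and the vector with each of the entries $(1\pm3^{-1/2})/2$ twice, with product $1/36$. The true exponent is therefore $\frac34\log3\approx1.19$, against $1$ in (\ref{eq:old2}).

This value is realized in (\ref{eq:feasible}) by $\tau=\rho_1$ and $y=(1,3,3,3)/10$. The state $\tau$ is the eigenprojection of $A_y$ for its \emph{smaller} eigenvalue $2/5$. Formula (\ref{eq:rob}) misses it because it always pairs the longest row with the largest eigenvalue.
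\\\\
\emph{Six real letters.} Let $a_1,\ldots,a_6\in\rr^3$ be unit vectors along the diagonals of an icosahedron, and let $\rho_s=|a_s\rangle\langle a_s|$. These states sum to $2\cdot\eins$. They span the real symmetric matrices, since $\tr\{\rho_s\rho_{s'}\}=1/5$ for $s\neq s'$. For uniform $y$ and $q=(1,0,0)$, the set $W(y,q)$ is thus an injective linear image of $\{\mathrm{Re}\,|u\rangle\langle u|:\|u\|=1\}$. These matrices have rank at most two, while their convex hull contains $\eins/3$. So $W(y,q)$ is not convex and $I\neq J$.

The matrix $\Pi_{ij}=\langle a_i,a_j\rangle/2$ is a real projection of rank three on $\cc^6$. For the state $\rho=(\eins+\Pi)/9$, the choice $Y=\eins$ and $q=(1,0,\ldots,0)$ yields the same set $W$. Hence $I_\rho\neq J_\rho$.

Both examples persist when letters are added, or when the state is placed as a diagonal block in a larger one. Together with Theorems \ref{thm:bounds}, \ref{thm:threshold}(b) and \ref{thm:phases}, they prove Theorem \ref{thm:short}.
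\\\\
\emph{The two estimates cannot be merged.} One might hope for a two-sided bound on $\tr\{P_{f,\lambda}\rho_{s^n}\}$ with an exponent that depends only on the source and on $(\bar N,\bar f,\bar\lambda)$. No such bound exists. Take $n/2$ copies of each of the vectors $(e_1\pm e_2)/\sqrt2$, and let $\lambda=(n,0)$ and $f=(n/2,n/2)$. The symmetric part of the product vector corresponds to the polynomial $(z_1^2-z_2^2)^{n/2}$. So the outcome has positive probability if $n/2$ is even and probability zero if $n/2$ is odd, although the normalized data are the same. This is the interference effect of \cite{hom}.
\\\\
\emph{Conclusion.}\\
The exponents of the types $(f,\lambda)$ on i.i.d.\ states, and of the frames $\lambda$ on product states, are now known in every dimension. We have not tried to optimize the polynomial prefactors. The phase condition of Theorem \ref{thm:phases} is only shown to be sufficient, and an equally explicit description of all states with convex $I_\rho$ remains open. The last example also leaves open whether the pair $(\bar f,\bar\lambda)$ obeys a large deviation principle for open sets when the source is a word of fixed composition.

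\end{document}
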